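# Streaming Submodular Maximization over $k$-Set Systems: Optimal Memory and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-pass maximization of a non-negative submodular function over a $k$-set system or a $k$-extendible system of rank $\rho$. Haba, Kazemi, Feldman and Karbasi obtained the ratios $O(k^2\log k)$ and $O(k\log k)$ for these constraints while storing $\tilde O(\rho)$ elements. We give a deterministic algorithm with ratios $O(k^2)$ and $O(k\log k)$ that stores only $O(1+\rho/k^2)$ and $O(1+\rho/(k\log k))$ elements, respectively. Up to a constant, this is the space needed for the output alone. More generally, we determine the best ratio up to a constant factor for every $k$, every rank $\rho\ge 2k$ and every memory budget. For unbounded rank we obtain much finer bounds. With a linear objective, the best ratios are exactly $k^2$ and $ka_k$ for every $k\ge2$, where $a_k=\inf_{K>1}\frac{(K+k-1)\ln K}{K-1}$. With a submodular objective and a $k$-extendible constraint, the best ratio is $ka_k+\Theta(\sqrt k\log k)$.

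## 1 Introduction

In many selection tasks, such as choosing a summary of a large data set, an item becomes less useful as more items are chosen. Submodular functions are the standard model for this effect. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is **submodular** if
$$f(A\cup\{u\})-f(A)\ge f(B\cup\{u\})-f(B)$$
whenever $A\subseteq B\subseteq\mathcal N$ and $u\notin B$. We do not assume that $f$ is monotone. Given a family $\mathcal I$ of feasible sets, we seek a feasible set whose value approximates
$$\mathrm{OPT}=\max_{A\in\mathcal I}f(A).$$
We consider two of the broadest classes of constraints, $k$-set systems and their subclass of $k$-extendible systems. Throughout, $k\ge2$ is an integer, $n=|\mathcal N|$, and $\rho$ bounds the *rank*, which is the largest size of a feasible set.

Offline, both classes admit the ratio $k+O(\sqrt k)$ [10]. In the streaming setting the elements arrive once, in adversarial order, and few of them can be stored. The main theorems of Haba, Kazemi, Feldman and Karbasi [14] give the ratio $O(k^2\log k)$ for $k$-set systems and $O(k\log k)$ for $k$-extendible systems. Their algorithm stores $O(\rho\log(k\rho))$ elements when it is given $\rho$ and an estimate of the largest singleton value, and $O(\rho\log^2(k\rho))$ elements otherwise. Buchbinder, Feldman, Liu and Sarkar [3] list these ratios as the best known, and prove a lower bound of $\Omega(k^2)$ for $k$-set systems.

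In this paper, we determine how much memory the problem requires. To treat the two classes together, let
$$a_k=\inf_{K>1}\frac{(K+k-1)\ln K}{K-1},\qquad
\Gamma=\begin{cases}k&\text{for $k$-set systems,}\\ a_k&\text{for $k$-extendible systems.}\end{cases}$$
For example, $a_2=2$ and $a_3\approx2.746$, and in general $a_k=\ln k+\ln\ln k+1+o(1)$. We show that, for all $\rho\ge2k$ and $M\ge1$, the best ratio obtainable with $M$ stored elements is
$$\Theta\Big(k\cdot\min\Big\{\Gamma,\ \log\frac\rho k\Big\}+\frac\rho M\Big).\tag{1}$$
In particular, the ratio $O(k\Gamma)$ needs only $O(1+\rho/(k\Gamma))$ stored elements, far fewer than an optimal solution may contain. The algorithm is deterministic and makes $O(1)$ oracle queries per element.

We also locate the point at which small memory stops being sufficient. The *threshold* of a class of instances is the infimum of the ratios achievable on it by single-pass algorithms that use $o(n)$ bits for every fixed rank. We prove the following values and bounds.

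| Constraint | Linear objective | Submodular objective (monotone or not) |
|---|---|---|
| $k$-extendible system | exactly $ka_k$ | $ka_k+\Theta(\sqrt k\log k)$ |
| $k$-set system | exactly $k^2$ | between $k^2$ and $k^2+O(k^{3/2})$ |

The upper bound $k^2$ for linear objectives is due to Crouch and Stubbs [7]. Our lower bounds hold for randomized algorithms with unbounded running time and arbitrary memory encodings.

Like the algorithms of [7, 9, 14], our algorithm keeps a greedy independent set for each scale of marginal values. Three rules account for its stronger guarantees. It stores an element only if the element raises a certain potential by a fixed fraction of its marginal value. It discards a scale once that scale is too light to matter within the memory budget. Finally, it handles non-monotone objectives by letting several disjoint copies bid for each element. The bids measure potential rather than marginal value, which keeps the relative loss at $O(1/\sqrt k)$.

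**Paper Structure.** Section 2 contains definitions and known facts. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds and derives (1) and the table. Appendix A gives a version of the algorithm that needs no bound on the rank and whose memory is linear in the rank.

### 1.1 Related Work

For linear objectives, Crouch and Stubbs [7] obtained the ratio $(1+\varepsilon)k^2$ for $k$-set systems. Feldman and Haba [9] obtained $O(k\log k)$ for $k$-extendible systems, a class introduced by Mestre [17]. Ratios of $O(k)$ are known for submodular objectives under matroid intersection and matchoid constraints [5, 6]. Cui et al. [8] study streaming algorithms for $k$-set systems combined with knapsack constraints. Under random arrival order, the ratio $O(k)$ is achievable on all $k$-set systems [1, 3].

On the negative side, polynomially many queries do not suffice to beat the ratio $k$ even offline [2, 10]. The $\Omega(k^2)$ bound of [3] applies to algorithms that store elements explicitly, and its instances have rank $O(k^{2k})$. By (1), rank $2^{\Theta(k)}$ is necessary and sufficient for such a bound.

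Several of our ingredients have earlier sources. Offering an element to all scales below its weight is the idea of [7]. Combining scales by residue classes comes from [9, 14], and [11] uses it with a fine grid for matroids. As in [14], marginals are measured against the union of the stored sets. Our acceptance test adapts the local-ratio tests of Paz and Schwartzman [18] and Levin and Wajc [16]. Discarding light scales according to the best value seen follows Kazemi et al. [15], and growing disjoint solutions simultaneously follows Feldman, Harshaw and Karbasi [10]. Hiding one good element in each phase of the stream is the approach of Feldman, Norouzi-Fard, Svensson and Zenklusen [12, 13]. The coverage function of Section 4.3 is adapted from [12].

## 2 Preliminaries and Notation

We write $A+u=A\cup\{u\}$ and $f(u\mid A)=f(A+u)-f(A)$. For a function $w$ on elements, $w(A)=\sum_{u\in A}w(u)$. An *independence system* is a pair $(\mathcal N,\mathcal I)$ in which $\mathcal I$ is non-empty and closed under taking subsets. A *base* of $E\subseteq\mathcal N$ is a maximal independent subset of $E$.

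**Definition 1.** An independence system is a *$k$-set system* if, for every $E\subseteq\mathcal N$, the sizes of any two bases of $E$ differ by a factor of at most $k$. It is *$k$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le k$ satisfies $(B\setminus Y)+e\in\mathcal I$.

Every $k$-extendible system is a $k$-set system. Say that an independent set $B$ *spans* $x$ if $x\in B$ or $B+x\notin\mathcal I$. Then $B$ spans all elements of $X$ exactly when it is a base of $B\cup X$. This gives the following reformulation.

**Observation 2.** An independence system is a $k$-set system if and only if $|X|\le k|B|$ for all $B,X\in\mathcal I$ such that $B$ spans every element of $X$.

We use two known lemmas.

**Lemma 3** ([9, Lemma 4.3], applied to the restriction to $E$). In a $k$-extendible system, if $B$ is a base of $E$ and $A\subseteq E$ is independent, then $|A\setminus B|\le k|B\setminus A|$.

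**Lemma 4** (a special case of [4, Lemma 2.2]). If $f$ is non-negative and submodular and $U_1,\dots,U_r$ are pairwise disjoint, then $\max_c f(O\cup U_c)\ge(1-1/r)f(O)$ for every set $O$.

Let $\varphi(K)=(1+\frac k{K-1})\ln K$ for $K>1$, and let $\varphi(1)=k$. Then $\varphi$ is continuous and $a_k=\min_{K\ge1}\varphi(K)$. Recall that $\ln K/(K-1)$ is decreasing in $K$.

**Observation 5.** We have $1\le a_k\le k$ and $a_k=\ln k+\ln\ln k+1+o(1)$.

*Proof.* The first claim follows from $\varphi(K)\ge K\ln K/(K-1)\ge1$ and $\varphi(1)=k$. Taking $K=1+k\ln k$ gives the asymptotic upper bound. For $K\ge k$ we have $\varphi(K)\ge\ln K+(k\ln k)/K\ge\ln(k\ln k)+1$. For $\sqrt k\le K\le k$ we have $\varphi(K)\ge\frac32\ln k$, and for $K\le\sqrt k$ we have $\varphi(K)\ge\frac12\sqrt k\ln k$. ∎

An algorithm receives each element as an identifier of $O(\log n)$ bits. It has a value oracle, which as in [14] accepts infeasible sets, and an independence oracle. Its queries may contain only elements that have already arrived. When the stream ends, it must produce a feasible set from its memory. A randomized algorithm has ratio $\alpha$ if the expected value of this set is at least $\mathrm{OPT}/\alpha$. As usual, we assume that a number takes as much space as an element.

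## 3 A Streaming Algorithm with a Memory Budget

The algorithm has an accuracy parameter $\varepsilon\in(0,1/8]$ and an integer budget $m\ge1$. For $i\in\mathbb Z$, let
$$t_i=(1+\varepsilon)^i,\qquad d_i=t_i-t_{i-1}=\frac{\varepsilon}{1+\varepsilon}\,t_i .$$
We call $i$ a *level*. By telescoping,
$$\frac x{1+\varepsilon}\le\sum_{i:\,t_i\le x}d_i\le x\qquad\text{for all }x\ge0.\tag{2}$$

Two more parameters are derived from these. Let $r=1$ if $f$ is linear, and $r=\lceil1/\varepsilon\rceil$ otherwise. For $k$-set systems let $\ell=1$. For $k$-extendible systems let $\ell$ be a positive integer minimizing $\varphi((1+\varepsilon)^\ell)$. If $K^*$ minimizes $\varphi$, then some positive power of $1+\varepsilon$ lies in $[K^*,(1+\varepsilon)K^*]$. Since $\ln K/(K-1)$ is decreasing, in the extendible case we get
$$\varphi\big((1+\varepsilon)^\ell\big)\le(1+\varepsilon)a_k.\tag{3}$$

Algorithm 1 maintains $r$ *ladders*. Ladder $c$ has an independent set $A_{c,i}$ for every level $i$, and only the non-empty sets are represented. We write $E_c=\bigcup_iA_{c,i}$. The *potential* of the ladder is $\sum_id_i|A_{c,i}|$, and $g_c(u)$ below is the potential it would gain by taking $u$. The algorithm also remembers the largest value $V$ of $t_i|A_{c,i}|$ seen so far, and a set $B$ that attained it. Level $i$ is *open* if $mt_i>V$, and *closed* otherwise.

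> **Algorithm 1**
>
> 1. Let $V\gets0$ and $B\gets\varnothing$, and let all sets $A_{c,i}$ be empty.
> 2. For every arriving element $u$:
>    - (a) For each $c\in\{1,\dots,r\}$, compute $w_c(u)=\max\{0,f(u\mid E_c)\}$. Let $J_c(u)$ be the set of open levels $i$ with $\varepsilon w_c(u)<t_i\le w_c(u)$ and $A_{c,i}+u\in\mathcal I$. Let $g_c(u)=\sum_{i\in J_c(u)}d_i$.
>    - (b) Choose $c$ maximizing the *bid* $g_c(u)-\varepsilon w_c(u)$. If this bid is not positive, discard $u$ and go to the next element.
>    - (c) For every $i\in J_c(u)$, add $u$ to $A_{c,i}$. If now $t_i|A_{c,i}|>V$, set $V\gets t_i|A_{c,i}|$ and $B\gets A_{c,i}$.
>    - (d) In every ladder, empty the sets of all closed levels.
> 3. For every $c$ and every $j\in\{0,\dots,\ell-1\}$, build a set $T_{c,j}$ as follows. Scan the sets $A_{c,i}$ with $i\equiv j\pmod\ell$ in decreasing order of $i$, and add each element that preserves independence.
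> 4. Return the set $T$ of largest value among $B$ and the sets $T_{c,j}$.

We first bound the resources used by the algorithm.

**Lemma 6.** No set $A_{c,i}$ ever has more than $m$ elements. Algorithm 1 stores $O(rm/\varepsilon)$ elements and makes $O(nr\varepsilon^{-1}\log\varepsilon^{-1})$ queries.

*Proof.* Between arrivals, $t_i|A_{c,i}|\le V$ for all $c,i$, and only open levels are non-empty. Hence $|A_{c,i}|<m$ before an insertion and $|A_{c,i}|\le m$ after it. In particular, $|B|\le m$. When $V>0$,
$$\sum_i|A_{c,i}|\le\sum_{i:\,t_i>V/m}\frac V{t_i}\le\frac{(1+\varepsilon)m}\varepsilon,$$
and when $V=0$ nothing is stored. The sets $T_{c,j}\subseteq E_c$ can be built one at a time.

Each arrival costs two value queries and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ independence queries per ladder. Steps 3 and 4 need $O(1)$ queries per stored copy of an element, plus one for the empty set. ∎

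From now on, $V$ and $A_{c,i}$ denote final values unless stated otherwise. Let $U_c$ be the set of all elements ever added to ladder $c$. These sets are pairwise disjoint. Define
$$\Phi_c=\sum_id_i|A_{c,i}|,\qquad\Lambda_c=g_c(U_c),\qquad\Delta=f(T)-f(\varnothing).$$
Thus $\Lambda_c$ is the total potential gained by ladder $c$, and $\Phi_c$ is the part that survives.

**Lemma 7.** The following hold for every ladder $c$.

1. If $S\subseteq E_c$ at some moment, then $f(S)-f(\varnothing)\ge w_c(S)$. Consequently, $V\le\Delta$.
2. $f(U_c)-f(\varnothing)\le\Lambda_c/\varepsilon$.
3. $\Lambda_c\le\Phi_c+V$.

*Proof.* Every $u\in U_c$ had a positive bid. So $w_c(u)$ is its marginal value with respect to $E_c$ at its arrival, and $w_c(u)<g_c(u)/\varepsilon$.

An element that leaves $E_c$ never returns. Hence, when $u\in S$ arrived, $E_c$ contained all earlier elements of $S$. Summing marginals in order of arrival and using submodularity gives the inequality of part 1. Applied to $B$, it gives $f(B)-f(\varnothing)\ge V$. Similarly, $E_c$ contained only earlier elements of $U_c$, so $f(U_c)-f(\varnothing)\le w_c(U_c)\le\Lambda_c/\varepsilon$.

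A closed level never reopens, and emptying level $i$ destroys potential at most $md_i$. By (2), the total destroyed in ladder $c$ is at most $m\cdot V/m=V$. ∎

Our next goal is to bound the weight of any feasible set in terms of the potentials.

**Lemma 8.** For every $O\in\mathcal I$ and every ladder $c$,
$$(1-3\varepsilon)\,w_c(O)\le k\Phi_c+\frac{\rho V}m+\sum_{c'\ne c}\Lambda_{c'}.$$

*Proof.* For $o\in O$, let $b(o)$ be the sum of $d_i$ over the levels $i$ for which $A_{c,i}$ spans $o$. Applying Observation 2 at each level gives $b(O)\le k\Phi_c$.

Fix $o\in O$, and consider the levels with $\varepsilon w_c(o)<t_i\le w_c(o)$. By (2), their values $d_i$ sum to at least $(1-2\varepsilon)w_c(o)$. Those that are closed at the end contribute at most $V/m$.

Each remaining level $i$ was always open, so $A_{c,i}$ only grew. If $i\notin J_c(o)$, then $A_{c,i}+o$ was dependent when $o$ arrived and is still dependent. If $i\in J_c(o)$ and $o\in U_c$, then $o\in A_{c,i}$. In both cases $i$ is counted in $b(o)$. Therefore
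$$(1-2\varepsilon)w_c(o)\le b(o)+\frac Vm+\mathbf 1[o\notin U_c]\,g_c(o).$$

If $o$ was discarded, then $g_c(o)\le\varepsilon w_c(o)$. If $o\in U_{c'}$ for some $c'\ne c$, then the bid of $c'$ was at least the bid of $c$, so $g_c(o)\le\varepsilon w_c(o)+g_{c'}(o)$. Summing over the at most $\rho$ elements of $O$ proves the lemma. ∎

It remains to convert potential into the value of a feasible set. This is the only step that distinguishes the two classes of constraints. Let $\Gamma_m=\min\{\Gamma,\,1+\ln m\}$.

**Lemma 9.** For every ladder $c$, we have $\Phi_c\le(1+\varepsilon)\Gamma_m\Delta$.

*Proof.* A non-empty level satisfies $V/m<t_i\le V$, so there are at most $1+\ln m/\ln(1+\varepsilon)$ such levels. Each contributes at most $\frac\varepsilon{1+\varepsilon}V\le V\ln(1+\varepsilon)$ to $\Phi_c$. Hence $\Phi_c\le(1+\ln m)V\le(1+\ln m)\Delta$.

We now prove $\Phi_c\le(1+\varepsilon)\Gamma\Delta$. Let $K=(1+\varepsilon)^\ell$ and fix $j$. For every integer $i\equiv j\pmod\ell$, let $T^i$ be the set $T_{c,j}$ just after $A_{c,i}$ is scanned. Then $T^i$ is a base of $T^{i+\ell}\cup A_{c,i}$. Let $X=\sum_{i\equiv j}t_i|T^i|$, which is finite. An element first added at level $i$ has weight $w_c$ at least $t_i$, and it contributes $t_i/(1-1/K)$ to $X$. By Lemma 7,
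$$(1-1/K)X\le w_c(T_{c,j})\le\Delta.\tag{4}$$

For a $k$-set system we have $\ell=1$ and $d_i=(1-1/K)t_i$. Observation 2 gives $|A_{c,i}|\le k|T^i|$, so (4) yields $\Phi_c\le k\Delta$.

For a $k$-extendible system, Lemma 3 and the inclusion $T^i\setminus A_{c,i}\subseteq T^{i+\ell}$ give
$$|A_{c,i}|\le|A_{c,i}\cap T^i|+k|T^i\setminus A_{c,i}|\le|T^i|+(k-1)|T^{i+\ell}|.$$
Multiplying by $t_i$, summing, and using (4), we get
$$\sum_{i\equiv j}t_i|A_{c,i}|\le\Big(1+\frac{k-1}K\Big)X\le\frac{K+k-1}{K-1}\,\Delta.$$
Now sum over the $\ell$ values of $j$ and multiply by $\varepsilon/(1+\varepsilon)$. Since $\ell\varepsilon/(1+\varepsilon)\le\ln K$, this gives $\Phi_c\le\varphi(K)\Delta$. Inequality (3) completes the proof. ∎

Combining these lemmas gives our algorithmic result.

**Theorem 10.** For every $\varepsilon\in(0,1/8]$ and integer $m\ge1$, Algorithm 1 is a deterministic single-pass algorithm that stores $O(m/\varepsilon^2)$ elements and makes $O(n\varepsilon^{-2}\log\varepsilon^{-1})$ queries. For every non-negative submodular objective, its ratio is at most
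$$(1+10\varepsilon)\Big[\Big(k+\frac4\varepsilon\Big)\Gamma_m+\frac\rho m\Big].$$
For linear objectives, its ratio is at most $(1+10\varepsilon)(k\Gamma_m+\rho/m)$.

*Proof.* The resource bounds follow from Lemma 6. Let $O$ be an optimal solution, and note that $\frac{1+\varepsilon}{(1-\varepsilon)(1-3\varepsilon)}\le1+10\varepsilon$.

If $f$ is linear, then $r=1$ and $w_1(O)=f(O)$, so Lemmas 8 and 9 give the claim directly.

Otherwise, Lemma 4 provides a ladder $c$ with $(1-\varepsilon)f(O)\le f(O\cup U_c)$. Since $E_c\subseteq U_c$ at all times, submodularity gives $f(O\cup U_c)\le f(U_c)+w_c(O)$. By Lemmas 7 and 9 and the bound $\Gamma_m\ge1$, every ladder $c'$ satisfies $\Lambda_{c'}\le2(1+\varepsilon)\Gamma_m\Delta$. Using Lemmas 7–9 and $r-1\le1/\varepsilon$, we obtain
$$(1-\varepsilon)f(O)\le f(\varnothing)+\frac{\Lambda_c}\varepsilon+w_c(O)\le f(\varnothing)+\frac{1+\varepsilon}{1-3\varepsilon}\Big[\Big(k+\frac4\varepsilon\Big)\Gamma_m+\frac\rho m\Big]\Delta.$$
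The coefficient of $\Delta$ is at least $1$, and $f(T)=f(\varnothing)+\Delta$. The theorem follows. ∎

Taking $\varepsilon=1/8$ and $m=\lceil\rho/(k\Gamma)\rceil$ gives the following strengthening of the main theorems of [14].

**Corollary 11.** Given $\rho$, a deterministic single-pass algorithm making $O(n)$ queries achieves, for every non-negative submodular objective,

- the ratio $O(k^2)$ on $k$-set systems with $O(1+\rho/k^2)$ stored elements, and
- the ratio $O(k\log k)$ on $k$-extendible systems with $O(1+\rho/(k\log k))$ stored elements.

## 4 Lower Bounds for $k$-Extendible and $k$-Set System Constraints

All our hard instances use the same stream. Fix an integer $H\ge2k$, and let $L=\ln(H/k)$. For a large integer $W$, the elements are the pairs $(h,x)$ with $h\in\{k,\dots,H\}$ and $x\in\{1,\dots,W\}$. The *height* of $u=(h,x)$ is $h(u)=h$, and the elements arrive in order of decreasing height. We write $S_{\le h}$ for the elements of $S$ of height at most $h$, and $\operatorname{low}(S)$ for the smallest height in a non-empty set $S$.

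A vector $\sigma=(\sigma_k,\dots,\sigma_H)$ selects one element $(h,\sigma_h)$ of each height. These elements form the *spine* $Z$. We design the instances so that a spine element cannot be recognized until all elements of its height have passed.

**Definition 12.** A family of instances $(\mathcal I_\sigma,f_\sigma)$ is *blind* if, for every non-empty $S$, the value $f_\sigma(S)$ and the answer to whether $S\in\mathcal I_\sigma$ depend only on the coordinates $\sigma_h$ with $h>\operatorname{low}(S)$.

**Lemma 13.** Fix $k$, $H$ and $v^+,v^->0$. Suppose that for every $W$ there is a blind family in which

- $f_\sigma$ is non-negative and submodular, $f_\sigma(\varnothing)=0$, and singletons have value at most $1$;
- the spine is independent and has value at least $v^+$;
- every independent set disjoint from the spine has value at most $v^-$.

Then, for every fixed $\alpha<v^+/v^-$, a randomized single-pass algorithm with ratio $\alpha$ on these instances needs $\Omega(n)$ bits.

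*Proof.* Choose $\sigma$ uniformly at random. Give the element $(h,x)$ the identifier $(h,x,y_{h,x})$, where the *tags* $y_{h,x}\in\{1,\dots,W\}$ are independent and uniform. The oracles ignore the tags. Consider an algorithm with $s$ bits of memory.

Fix $h$. Condition on the coins of the algorithm, on all $\sigma_{h'}$ with $h'\ne h$, and on the tags of all other heights. Let $\mu$ be the memory state after the last element of height $h$. By blindness, $\mu$ is a function of the tags of height $h$ and does not depend on $\sigma_h$. The output is a function of $\mu$ and $\sigma_h$. Let $\gamma(\mu,x)$ be the tag with which $(h,x)$ appears in the output when $\sigma_h=x$, or $1$ if there is no unique such tag.

For a fixed state $\mu$, let $C_\mu$ be the number of indices $x$ with $\gamma(\mu,x)=y_{h,x}$. This variable is binomial with parameters $W$ and $1/W$, so $\mathbb E[2^{C_\mu}]\le e$. By Jensen's inequality,
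$$\mathbb E\big[\max_\mu C_\mu\big]\le\log_2\sum_\mu\mathbb E[2^{C_\mu}]\le s+2.$$
Since $\sigma_h$ is uniform and independent of the tags, the output contains $(h,\sigma_h)$ with probability at most $(s+2)/W$.

By subadditivity, the expected value of the output is at most $v^-+H(s+2)/W$. This must be at least $v^+/\alpha>v^-$. Hence $s=\Omega(W)=\Omega(n)$. ∎

In Sections 4.1 and 4.2 the objective is linear, with weights $w(u)=1/h(u)$. The spine then has weight $\sum_{h=k}^H1/h\ge L$.

### 4.1 $k$-Extendible Systems

Declare a set independent if it can be partitioned into a sequence of non-empty *groups* such that every group $Q$ satisfies one of the following rules. Here $P$ is the union of the groups that precede $Q$.

- **(F)** $\;k|Q|+k^2|P|\le\operatorname{low}(Q)$.
- **(S)** $\;Q=\{z\}$ for a spine element $z$, and
$$k+|\{u\in P:h(u)<h(z)\}|+k\,|\{u\in P:h(u)\ge h(z)\}|\le h(z).$$

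Intuitively, rule (F) makes the analysis of Lemma 9 tight. Rule (S) lets spine elements be packed more densely, but it gives no advantage to a lowest element of the set.

**Lemma 14.** These systems are $k$-extendible, have rank at most $H$, and form a blind family. The spine is independent.

*Proof.* Deleting an element neither increases a left-hand side nor decreases a right-hand side, so the family is closed under taking subsets. The rule for the last group shows that an independent set has at most $H$ elements. Listing the spine by increasing height, as singleton groups, satisfies (S) with equality.

For blindness, take a valid partition of $S$ and change the coordinates $\sigma_h$ with $h\le\operatorname{low}(S)$. The only group that can become invalid is a group $\{z\}$ that uses (S) and has $h(z)=\operatorname{low}(S)$. No element of its set $P$ is lower than $z$, so (S) says that $k(|P|+1)\le\operatorname{low}(S)$. We may therefore merge $P+z$ into a single first group, which satisfies (F). The later groups are unaffected, so $S$ remains independent.

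For extendibility, let $A\subseteq B\in\mathcal I$, $e\notin B$ and $A+e\in\mathcal I$. If $|B\setminus A|\le k$, take $Y=B\setminus A$. Otherwise, list $B$ group by group according to a valid partition, and let $Y$ consist of the first $k$ elements of $B\setminus A$. Let $Q$ be the group containing the last of them, and let $P$ be the union of the earlier groups. Then $P\setminus Y\subseteq A$, so $(P\setminus Y)+e$ has a valid partition. Append to it the group $Q\setminus Y$, if this is non-empty, and then the groups that followed $Q$.

Consider an appended group. If it used (F), removing $Y$ lowers its left-hand side by at least $k\cdot k$, and adding $e$ raises it by $k^2$. If it used (S), then it comes after $Q$. Removing $Y$ then lowers its left-hand side by at least $k$, and adding $e$ raises it by at most $k$. Thus $(B\setminus Y)+e$ is independent. ∎

**Lemma 15.** Every independent set $S$ disjoint from the spine satisfies $k\cdot w(S)\le1+L/a_k$.

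*Proof.* All groups of $S$ satisfy (F). The first group has weight at most $1/k$. For a later group $Q$, let $K_Q=(|P|+|Q|)/|P|$. By (F) and the definition of $a_k$,
$$k\cdot w(Q)\le\frac{k|Q|}{\operatorname{low}(Q)}\le\frac{|Q|}{|Q|+k|P|}=\frac{K_Q-1}{K_Q+k-1}\le\frac{\ln K_Q}{a_k}.\tag{5}$$
The product of the numbers $K_Q$ telescopes to at most $|S|$, and rule (F) for the last group gives $|S|\le H/k$. Hence $\sum_Q\ln K_Q\le L$. ∎

### 4.2 $k$-Set Systems

Call an element of $S$ *confirmed in $S$* if it is a spine element and $S$ contains an element of smaller height. Let $\nu(S)$ be the number of unconfirmed elements of $S$. If $\nu(S)=1$, then the elements of $S$ have distinct heights, and all except possibly the lowest are spine elements.

Declare $S$ independent if both of the following rules hold for every $h\le H$ with $S_{\le h}\ne\varnothing$.

- **(R1)** $\;\nu(S_{\le h})=1$ or $|S_{\le h}|\le\lceil h/k\rceil$.
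- **(R2)** $\;\nu(S_{\le h})\le\max\{\lceil\operatorname{low}(S)/k\rceil,\ \lceil h/k^2\rceil\}$.

**Lemma 16.** These systems are $k$-set systems, have rank at most $H$, and form a blind family. The spine is independent.

*Proof.* Elements of the lowest height are never confirmed, which gives blindness. The spine is independent because $\nu(Z_{\le h})=1$ for all $h\ge k$. By (R1), every independent set $S$ has $|S_{\le h}|\le h$, so the rank is at most $H$.

Deleting an element does not increase $\nu$. Indeed, the status of another element can change only if the deleted element was the unique lowest one. That element was unconfirmed, and at most one other element loses its confirmation. Deletion also does not decrease $\operatorname{low}$. Hence the family is closed under taking subsets.

We now check the condition of Observation 2. Let $B,X\in\mathcal I$, where $B$ spans every element of $X$. We may assume $X\not\subseteq B$. Let $x$ be a highest element of $X\setminus B$. The set $B+x$ violates a rule at some $h$, and $h\ge h(x)$ because $B$ is independent. All elements of $X$ higher than $x$ belong to $B$, so it suffices to prove
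$$|X_{\le h}|\le k|B_{\le h}|.$$

If (R1) is violated, then $|B_{\le h}|\ge h/k$, and the claim follows from $|X_{\le h}|\le h$.

Suppose that (R2) is violated. Then $x$ is unconfirmed in $B+x$, since otherwise adding $x$ would change neither side of (R2). Let $Y$ be the set of elements of $B_{\le h}$ that are unconfirmed in $B+x$. The violation gives
$$|Y|\ge\max\{\lceil\operatorname{low}(B+x)/k\rceil,\ \lceil h/k^2\rceil\}\ge1.$$
There are three cases.

- If $\nu(X_{\le h})>1$, then (R1) gives $|X_{\le h}|\le\lceil h/k\rceil\le k|Y|$.
- If $\nu(X_{\le h})=1$ and $x$ is the lowest element of $X$, then $X\setminus B=\{x\}$. Hence $|X_{\le h}|\le|B_{\le h}|+1\le k|B_{\le h}|$.
- Otherwise, $\nu(X_{\le h})=1$ and $x$ is a spine element. As $x$ is unconfirmed in $B+x$, we have $\operatorname{low}(B+x)=h(x)$. Hence $|X_{\le h(x)}|\le h(x)\le k|Y|$. The other elements of $X_{\le h}$ are spine elements of $B$ higher than $x$, so they lie in $B_{\le h}\setminus Y$.

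The claim holds in each case. ∎

**Lemma 17.** Every independent set $S$ disjoint from the spine satisfies $k\cdot w(S)\le3+L/k$.

*Proof.* Assume $S\ne\varnothing$, and list $S$ by increasing height. Since $\operatorname{low}(S)\ge k$, the first $\lceil\operatorname{low}(S)/k\rceil$ elements have total weight at most $2/k$.

Suppose that the $p$-th element is not among them, and let $h$ be its height. No element of $S$ is confirmed, so (R2) gives $2\le p\le\lceil h/k^2\rceil$. Hence $(p-1)k^2<h\le H$. These elements therefore weigh at most
$$\sum_{1\le q\le H/k^2}\frac1{qk^2}\le\frac{1+L}{k^2}$$
in total. ∎

Applying Lemma 13 with $H=\rho$, $v^+=L$ and $v^-=(3+L/\Gamma)/k$ to the two constructions gives the following theorem.

**Theorem 18.** Fix $k\ge2$, $\rho\ge2k$ and
$$\alpha<k\Big(\frac1\Gamma+\frac3{\ln(\rho/k)}\Big)^{-1}.$$
For either class of constraints, every randomized single-pass algorithm with ratio $\alpha$ on instances of rank at most $\rho$ needs $\Omega(n)$ bits. This holds even for linear objectives.

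### 4.3 Submodular Objectives

We now show that, for $k$-extendible systems, submodularity forces a further relative loss of $\Omega(1/\sqrt k)$. We keep the constraint of Section 4.1 and make elements of nearby heights overlap. A large group then loses value to overlaps if its heights are concentrated, and to lighter elements if they are spread out.

Let $H=(R+1)k-1$ for an integer $R\ge2$. For $1\le\beta\le R$, *block* $\beta$ consists of the heights $\beta k,\dots,\beta k+k-1$. It has $k$ *points* $(\beta,1),\dots,(\beta,k)$, each of weight $1/(\beta k+k)$. Consider an element of height $\beta k+j-1$, where $1\le j\le k$. If it is a spine element, it covers the point $(\beta,j)$. Otherwise, it independently covers a uniformly random point among $(\beta,1),\dots,(\beta,j)$.

Let $f_\sigma(S)$ be the expected weight of the points covered by $S$. This is an average of weighted coverage functions, so it is monotone and submodular. Moreover, $f_\sigma(\{u\})\le1/h(u)$ and
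$$f_\sigma(Z)=\sum_{\beta=1}^R\frac1{\beta+1}\ge L-1.$$

The family is still blind. Indeed, suppose that $\operatorname{low}(S)=\beta k+j-1$ and that $S$ contains the spine element $z$ of this height. The distribution of the set covered by $S\setminus\{z\}$ is invariant under permutations of $(\beta,1),\dots,(\beta,j)$. So $f_\sigma(S)$ does not change if $z$ is treated as a non-spine element.

**Lemma 19.** Let $k$ be sufficiently large, and let $\eta=1/(34\sqrt k)$. Every independent set $S$ disjoint from the spine satisfies $k\cdot f_\sigma(S)\le1+(1-\eta)L/a_k$.

*Proof.* We use the notation of Lemma 15. The first group has value at most $1/k$, and $\sum_Q\ln K_Q\le L$. By subadditivity, it suffices to prove, for every later group $Q$,
$$k\cdot f_\sigma(Q)\le(1-\eta)\frac{\ln K_Q}{a_k}.\tag{6}$$
Let $q=|Q|$, $h=\operatorname{low}(Q)$ and $y=kq/h$. Then $k\cdot f_\sigma(Q)\le y$. Rule (F) gives $h\ge k^2|P|\ge k^2$, and so $K_Q\ge1+ky$.

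Suppose first that $y\le1/2$. By concavity, $\ln K_Q\ge\ln(1+ky)\ge2y\ln(1+k/2)$. By Observation 5, $2\ln(1+k/2)\ge a_k/(1-\eta)$ for large $k$. This proves (6).

Suppose now that $y>1/2$. Then $q>h/(2k)\ge k/2\ge16\sqrt k$ for large $k$. In each block, number the elements of $Q$ by $p=0,1,\dots$ in order of increasing height. Let $c_p$ be the expected number of points covered by the first $p$ of them. If element $p$ chooses among $j$ points, then all previously covered points of the block are among these $j$. Therefore
$$c_{p+1}=c_p+1-\frac{c_p}j\le1+\Big(1-\frac1k\Big)c_p,$$
and so $c_p\le\sum_{p'<p}(1-1/k)^{p'}$. Give an element $u$ with number $p$ the charge $(1-1/k)^p/h(u)$. Then $f_\sigma(Q)$ is at most the total charge.

Call $u$ *fresh* if $p<\sqrt k$ and $h(u)\le h+h/(16\sqrt k)$. The fresh elements lie in at most $h/(16k\sqrt k)+2$ blocks, with at most $2\sqrt k$ in each. Their number is thus at most $h/(8k)+4\sqrt k\le q/2$. Each of them has charge at most $1/h$. Every other element has charge at most
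$$\frac1h\max\Big\{e^{-1/\sqrt k},\ 1-\frac1{16\sqrt k+1}\Big\}\le\frac{1-2\eta}h.$$
Hence $k\cdot f_\sigma(Q)\le(1-\eta)y$, and (6) follows from (5). ∎

As $R$ grows, the ratio $v^+/v^-$ in Lemma 13 tends to $ka_k/(1-\eta)$, which exceeds $(1+\eta)ka_k$. This proves the next theorem.

**Theorem 20.** For every sufficiently large $k$, a randomized single-pass algorithm with ratio $(k+\sqrt k/34)\,a_k$ for monotone submodular objectives over $k$-extendible systems needs $\Omega(n)$ bits. This holds even when the rank is bounded by a function of $k$.

### 4.4 Matching the Upper and Lower Bounds

**Corollary 21.** Let $k\ge2$, $\rho\ge2k$ and $M\ge1$. Consider single-pass algorithms that store at most $M$ elements and $o(n)$ further bits. Their best ratio for non-negative submodular objectives, on instances of rank at most $\rho$, is given by (1) with absolute constants.

*Proof.* The output has at most $M$ elements. So the ratio is at least $\rho/M$ for unit weights under a cardinality constraint of rank $\rho$. By Theorem 18, it is also at least $\frac k4\min\{\Gamma,\ln(\rho/k)\}$.

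For the upper bound, let $C$ be a constant such that Algorithm 1 with $\varepsilon=1/8$ stores at most $Cm$ elements. If $M\ge C$, apply Theorem 10 with $m=\min\{\lfloor M/C\rfloor,\lceil\rho/k\rceil\}$. If $M<C$, keep the best feasible set of size at most one, which has ratio $\rho=O(\rho/M)$. ∎

**Corollary 22.** For every $k\ge2$, the threshold for linear objectives is exactly $k^2$ on $k$-set systems and exactly $ka_k$ on $k$-extendible systems. For submodular objectives, monotone or not, it lies between $k^2$ and $k^2+O(k^{3/2})$ on $k$-set systems, and it is $ka_k+\Theta(\sqrt k\log k)$ on $k$-extendible systems as $k\to\infty$.

*Proof.* Letting $\rho\to\infty$ in Theorem 18 gives the lower bound $k\Gamma$. For linear objectives, Theorem 10 with $m=\lceil\rho/\varepsilon\rceil$ matches it as $\varepsilon\to0$.

For submodular objectives and $k\ge64$, take $\varepsilon=1/\sqrt k$ and $m=\rho$. Theorem 10 gives the ratio $(k+O(\sqrt k))\Gamma$ with $O(k\rho)$ stored elements. Theorem 20 and Observation 5 give the matching second term for $k$-extendible systems. ∎

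## 5 Conclusion

We have determined, up to a constant factor, how the best single-pass ratio over $k$-set systems and $k$-extendible systems depends on $k$, the rank and the memory. The optimal order of the ratio is reached with memory proportional to the size of the required output. We have also found the exact thresholds for linear objectives, and the order of the additional cost of submodularity over $k$-extendible systems. For $k$-set systems we have shown only that this additional cost is $O(k^{3/2})$, and its true order remains open.

## References

[1] V. Aggarwal. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[3] N. Buchbinder, M. Feldman, S. Liu and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

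[4] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA, 2014.

[5] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. Mathematical Programming, 2015.

[6] C. Chekuri, S. Gupta and K. Quanrud. Streaming algorithms for submodular function maximization. ICALP, 2015.

[7] M. Crouch and D. M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. APPROX, 2014.

[8] S. Cui, K. Han, J. Tang, H. Huang, X. Li and Z. Li. Streaming algorithms for constrained submodular maximization. Proc. ACM Meas. Anal. Comput. Syst., 2022.

[9] M. Feldman and R. Haba. Almost optimal semi-streaming maximization for $k$-extendible systems. arXiv:1906.04449, 2019.

[10] M. Feldman, C. Harshaw and A. Karbasi. How do you want your greedy: simultaneous or repeated? JMLR, 2023.

[11] M. Feldman, P. Liu, A. Norouzi-Fard, O. Svensson and R. Zenklusen. Streaming submodular maximization under matroid constraints. ICALP, 2022.

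[12] M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.

[13] M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. Submodular maximization subject to matroid intersection on the fly. arXiv:2204.05154, 2022.

[14] R. Haba, E. Kazemi, M. Feldman and A. Karbasi. Streaming submodular maximization under a $k$-set system constraint. ICML, 2020. arXiv:2002.03352.

[15] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi and A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. ICML, 2019.

[16] R. Levin and D. Wajc. Streaming submodular matching meets the primal-dual method. SODA, 2021.

[17] J. Mestre. Greedy in approximation algorithms. ESA, 2006.

[18] A. Paz and G. Schwartzman. A $(2+\varepsilon)$-approximation for maximum weight matching in the semi-streaming model. SODA, 2017.

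## Appendix A: Algorithm without a Bound on the Rank

Algorithm 1 does not use $\rho$, but choosing a good budget $m$ does. Here we remove this requirement. As in [14], we track the rank through a set $G$, to which every arriving element is added if $G$ stays independent.

The modified algorithm does not use $m$, $V$ or $B$. It keeps an integer $s$, initially $1$, and a counter $\lambda_c$ for each ladder, initially $0$. Level $i$ is open in ladder $c$ if $t_i>\varepsilon\lambda_c/s$. When ladder $c$ takes $u$, we add $g_c(u)$ to $\lambda_c$ before emptying the closed levels. At the end of an iteration in which $G$ or some $A_{c,i}$ reached size $s$, we double $s$ and reset all counters to $0$.

**Theorem 23.** Let $\rho\ge1$ be the unknown rank. The modified algorithm stores $O(\rho\,\varepsilon^{-2}\log\varepsilon^{-1})$ elements. Its ratio is $(1+O(\varepsilon))(k+4/\varepsilon)\Gamma$ for non-negative submodular objectives, and $(1+O(\varepsilon))k\Gamma$ for linear objectives.

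*Proof.* An *epoch* $e$ is a maximal sequence of iterations that begin with the same value $s_e$ of $s$. During epoch $e$, the sets $G$ and $A_{c,i}$ have at most $s_e$ elements. We double $s$ only after finding an independent set of size $s$, so $\sum_es_e\le4\rho$. Fix a ladder $c$.

*Memory.* Consider the pairs $(u,i)$ such that $u$ entered $A_{c,i}$ during epoch $e$ and is still there. Let $\lambda$ be the counter in the last completed iteration of epoch $e$, before any reset. All these pairs have $t_i>\varepsilon\lambda/s_e$. Those with $t_i\le\lambda/s_e$ occupy $O(\varepsilon^{-1}\log\varepsilon^{-1})$ levels, with at most $s_e$ pairs in each. Every other pair contributed $d_i\ge\varepsilon\lambda/(2s_e)$ to $\lambda$, so there are at most $2s_e/\varepsilon$ of them. Summing over epochs and ladders gives the memory bound.

*Lost potential.* Let $\lambda^e$ be the final counter of epoch $e$, and let $\tau_e=\varepsilon\lambda^e/s_e$. Then $\sum_es_e\tau_e=\varepsilon\Lambda_c$. Within an epoch a closed level stays closed, and only levels with $t_i\le\tau_e$ close. By (2), epoch $e$ destroys potential at most $s_e\tau_e$. Hence $\Lambda_c\le\Phi_c/(1-\varepsilon)$, which replaces part 3 of Lemma 7.

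*Weight of a feasible set.* For $o\in O$, let $\theta(o)$ be the sum of $\tau_e$ over the epoch in which $o$ arrives and all later epochs. A level with $t_i>\theta(o)$ is open from the arrival of $o$ until the end. So the proof of Lemma 8 applies with $\theta(o)$ in place of $V/m$. By Observation 2 applied to $G$, at most $ks_e$ elements of $O$ arrive by the end of epoch $e$. Therefore
$$\sum_{o\in O}\theta(o)\le\sum_eks_e\tau_e=\varepsilon k\Lambda_c,$$
and Lemma 8 holds with $\varepsilon k\Lambda_c$ in place of $\rho V/m$.

The bounds on $f(S)$ and $f(U_c)$ in Lemma 7, and the bound $\Phi_c\le(1+\varepsilon)\Gamma\Delta$ in Lemma 9, do not depend on the rule for closing levels. Thus every ladder has $\Lambda_c\le\frac{1+\varepsilon}{1-\varepsilon}\Gamma\Delta$. Substituting these bounds into the proof of Theorem 10 gives the stated ratios. ∎
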